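\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\da}{\downarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}
\title{Proving the separable Fan majorization relation with Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Alhejji's separable Fan majorization relation. The relation says that, for positive semi-definite matrices, the sum \(B_1\otimes C_1+B_2\otimes C_2\) is majorized by the sum in which each factor is replaced with the diagonal matrix of its decreasingly ordered eigenvalues. After an arbitrarily small perturbation that preserves the spectra of the factors, the first sum is written explicitly as a convex combination of unitary conjugates of the second. The unitaries come from orthonormalizing a single product basis in different orders. The only eigenvalue inequality needed is the convexity of the sum of the \(k\) largest eigenvalues. The same proof gives the extension, due to Alhejji and Kelson-Packer, to two summands with any number of positive semi-definite factors.
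\end{abstract}

\section{Introduction}
\label{sec: intro}

Additivity questions in quantum information theory often come down to minimizing the entropy of a mixture of states whose tensor product structure is prescribed. One example is the spin alignment conjecture of Leditzky et al.~\cite{Leditzky}, which came out of the study of platypus channels. It predicts that the entropy of certain mixtures is least when every freely chosen spin points along the dominant eigenvector of a background state. Majorization is a natural tool for such questions, since a single majorization relation compares all Schur-concave functions of two spectra (see Ref.~\cite{AlhejjiKnill}).

For one system, the answer is classical. Given a self-adjoint operator \(A\) on \(\bC^d\), let \(A^\da\) be the diagonal matrix that lists the eigenvalues of \(A\) from largest to smallest. Ky Fan's relation~\cite{Fan} is
\begin{align}
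A_1+A_2\preceq A_1^\da+A_2^\da,
\end{align}
where \(\preceq\) stands for majorization (defined in Sec.~\ref{sec: prelims}). For two systems, sorting the eigenvalues of a summand generally destroys its product form. Alhejji showed in Ref.~\cite{Alhejji} that it is enough to sort each factor separately.

\begin{thm}[Alhejji]
\label{thm: main}
For all positive semi-definite operators \(B_1,B_2\) on \(\bC^{d_B}\) and \(C_1,C_2\) on \(\bC^{d_C}\),
\begin{align}
\label{eq: main}
B_1\otimes C_1+B_2\otimes C_2\preceq B_1^\da\otimes C_1^\da+B_2^\da\otimes C_2^\da.
\end{align}
\end{thm}

This \textit{separable Fan majorization relation} is used in Ref.~\cite{Alhejji} to settle spin alignment for two systems, and in Ref.~\cite{Ahmed} to study one-way distillable entanglement.

The original proof bounds each sum of largest eigenvalues by a linear program. Total unimodularity and a combinatorial exchange argument show that the program is exact for commuting summands. A subspace intersection estimate, based on a lemma of Amir-Mo\'ez, then controls the sums of projectors that define its constraints. Alhejji and Kelson-Packer~\cite{AKP} extended the relation to any number of factors. They keep the linear programs and obtain the intersection estimate from a basis common to two flags, followed by an induction on permuted upward closed sets.

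We also recall a preprint of Wolf and Zhou~\cite{WolfZhou} with a short proof for two factors and any number of summands. We could not consult it, so our account of it is from memory. As we understand it, the argument bounds \(\operatorname{tr}(E(P\otimes Q))\), for projectors \(E,P,Q\), using Weyl's monotonicity theorem and the eigenvalues of a partial trace of \(E\). It then assembles these bounds by summation by parts in both factors.

These arguments all pass through a new inequality for projectors and then transfer it to general spectra. The proof given here needs neither step, because it rests on an identity. Orthonormalizing a fixed basis in the order dictated by a real vector \(f\) produces a self-adjoint operator \(G(f)\) with spectrum \(f\). A telescoping sum shows that \(G(f)-G(g)\) is an average of operators with spectrum \(f-g\) (Prop.~\ref{prop: average}). After a small perturbation, there is a product basis for which
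\begin{align}
B_1\otimes C_1+B_2\otimes C_2=G(a)-G(-b),
\end{align}
where \(a\) and \(b\) are the diagonals of \(B_1^\da\otimes C_1^\da\) and \(B_2^\da\otimes C_2^\da\). The theorem follows by convexity.

Several of the ideas have earlier sources. The use of the product order on eigenvalues is from Ref.~\cite{Alhejji}. Tensor products of bases common to two flags appear in Ref.~\cite{AKP}, which is the work closest to ours. The map \(G\) is the Lov\'asz extension~\cite{Lovasz} of a projector-valued set function, and it parametrizes an apartment in the building of real filtrations~\cite{Cornut}. Cutting a segment where it changes chambers, as we do in Prop.~\ref{prop: average}, is the usual way to show that retractions of buildings do not increase distances~\cite{AbramenkoBrown}. Summing increments along a segment is also a classical route to Lidskii's theorem (see Ch.~II of Ref.~\cite{Kato}). No result from these works is assumed below.

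\subsection{Structure of the paper}
Sec.~\ref{sec: prelims} fixes notation and states the one fact about majorization that we need. The averaging identity is proven in Sec.~\ref{sec: schema}. In Sec.~\ref{sec: applications}, we deduce Thm.~\ref{thm: main} and its extension to more factors. Sec.~\ref{sec: conclusion} discusses where the hypotheses enter.

\section{Notation and background}
\label{sec: prelims}

We write \([d]:=\{1,\ldots,d\}\) and use \(\langle\cdot\rangle\) for linear span. The eigenvalues of a self-adjoint operator \(A\) on \(\bC^d\) are \(\la_1(A)\geq\cdots\geq\la_d(A)\). An \textit{ordered eigenbasis} of \(A\) is an orthonormal basis \(\xi_1,\ldots,\xi_d\) with \(A\xi_i=\la_i(A)\xi_i\). For \(t\in\bR\), let \(V_{\geq t}(A)\) be the span of the eigenvectors of \(A\) with eigenvalue at least \(t\). These subspaces determine \(A\): the eigenspace for \(t\) is the orthogonal complement of \(V_{\geq t'}(A)\) in \(V_{\geq t}(A)\), for \(t'\) slightly larger than \(t\).

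For a real vector \(z\) with \(d\) coordinates, \(s_k(z)\) is the sum of its \(k\) largest coordinates. We write \(y\preceq z\) if \(s_k(y)\leq s_k(z)\) for all \(k\in[d]\), with equality for \(k=d\). In this notation, a self-adjoint operator stands for its vector of eigenvalues.

Fan's maximum principle~\cite{Fan} states that \(s_k(A)\) is the maximum of \(\operatorname{tr}(PA)\) over orthogonal projectors \(P\) of rank \(k\). So \(s_k\) is a convex and continuous function of \(A\). As \(s_d\) is the trace, we have the following.

\begin{fact}
\label{fact: convex}
For each \(z\in\bR^d\), the self-adjoint operators \(A\) on \(\bC^d\) that satisfy \(A\preceq z\) form a closed convex set.
\end{fact}

To \textit{orthonormalize} a basis, listed in some order, is to apply the Gram--Schmidt process to it. The process preserves the span of every initial segment of the list, and its output depends continuously on its input.

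\section{Averaging schema}
\label{sec: schema}

Fix a basis \((v_x)_{x\in X}\) of \(\bC^d\), not necessarily orthogonal. We say that a listing of the index set \(X\) \textit{sorts} a vector \(f\in\bR^X\) if the coordinates of \(f\) are non-increasing along it.

\begin{definition}
For \(f\in\bR^X\), choose a listing that sorts \(f\) and orthonormalize the basis in that order. Let \(e_x\) be the unit vector obtained from \(v_x\), and set
\begin{align}
G(f):=\sum_{x\in X}f_x\,e_xe_x^*.
\end{align}
\end{definition}

\begin{lem}
\label{lem: level sets}
\(G(f)\) is the unique self-adjoint operator \(A\) such that
\begin{align}
\label{eq: level sets}
V_{\geq t}(A)=\langle v_x\mid f_x\geq t\rangle\quad\text{for all }t\in\bR.
\end{align}
In particular, every listing that sorts \(f\) gives the same operator.
\end{lem}
\begin{proof}
The set \(\{x\mid f_x\geq t\}\) is an initial segment of the listing, so \(V_{\geq t}(G(f))=\langle e_x\mid f_x\geq t\rangle=\langle v_x\mid f_x\geq t\rangle\). These subspaces determine the operator.
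\end{proof}

\begin{prop}
\label{prop: average}
For all \(f,g\in\bR^X\), the difference \(G(f)-G(g)\) is a convex combination of self-adjoint operators with spectrum \(f-g\). Hence,
\begin{align}
G(f)-G(g)\preceq f-g.
\end{align}
\end{prop}
\begin{proof}
Let \(h(\theta):=g+\theta(f-g)\). Two coordinates of \(h(\theta)\) agree either for every \(\theta\) or for at most one \(\theta\). So there are points \(0=\theta_0<\cdots<\theta_m=1\) such that the order of the coordinates is constant on each interval \((\theta_{r-1},\theta_r)\). One listing sorts \(h(\theta)\) throughout this interval and, by continuity, at both endpoints. Let \((e_x^{(r)})_{x\in X}\) be the orthonormal basis it produces. By Lem.~\ref{lem: level sets}, we may compute both \(G(h(\theta_{r-1}))\) and \(G(h(\theta_r))\) with this basis. Therefore,
\begin{equation}
\label{eq: average}
\begin{aligned}
G(f)-G(g)&=\sum_{r=1}^m\bigl(G(h(\theta_r))-G(h(\theta_{r-1}))\bigr)\\
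&=\sum_{r=1}^m(\theta_r-\theta_{r-1})\sum_{x\in X}(f_x-g_x)\,e_x^{(r)}{e_x^{(r)}}^*.
\end{aligned}
\end{equation}
The weights \(\theta_r-\theta_{r-1}\) are positive and add up to \(1\), and each inner sum has spectrum \(f-g\). Fact~\ref{fact: convex} gives the majorization relation.
\end{proof}

\begin{example}
Let \(d=2\), \(f=(1,0)\) and \(g=(0,1)\). Then \(G(f)\) and \(G(g)\) are the orthogonal projectors \(P_1\) and \(P_2\) onto \(\langle v_1\rangle\) and \(\langle v_2\rangle\). The order changes only at \(\theta=\frac12\), and Eq.~\ref{eq: average} becomes
\begin{align}
P_1-P_2=\tfrac12(I-2P_2)+\tfrac12(2P_1-I).
\end{align}
This is an average of two reflections, each with spectrum \((1,-1)\).
\end{example}

\section{Applications to sums of tensor products}
\label{sec: applications}

\subsection{Choosing the basis}

We look for a basis that follows the eigenvectors of one operator from the top of its spectrum and those of another from the bottom.

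\begin{definition}
Let \(B_1,B_2\) be self-adjoint operators on \(\bC^d\). A basis \(v_1,\ldots,v_d\) is \textit{adapted} to \((B_1,B_2)\) if there are ordered eigenbases \((\xi_i)\) of \(B_1\) and \((\eta_i)\) of \(B_2\) such that
\begin{align}
\label{eq: adapted}
v_i\in\langle\xi_1,\ldots,\xi_i\rangle\cap\langle\eta_i,\ldots,\eta_d\rangle\quad\text{for each }i\in[d].
\end{align}
\end{definition}

Gaussian elimination finds such a basis, once a small perturbation has removed any zero pivots.

\begin{lem}
\label{lem: adapted}
Let \(B_1,B_2\) be self-adjoint operators on \(\bC^d\). Arbitrarily close to \(B_1\), there is a self-adjoint operator \(B_1'\) with the same spectrum as \(B_1\) such that \((B_1',B_2)\) has an adapted basis.
\end{lem}
\begin{proof}
Take ordered eigenbases \((\xi_i)\) of \(B_1\) and \((\eta_i)\) of \(B_2\), and put \(u_i:=\xi_i+\eps\eta_i\). The determinant of \(M_i:=(\eta_p^*u_q)_{p,q\in[i]}\) is a monic polynomial in \(\eps\). So \(M_1,\ldots,M_d\) are invertible for all small \(\eps>0\). In particular, \((u_i)\) is a basis.

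Set \(v_1:=u_1\). For \(i>1\), the invertibility of \(M_{i-1}\) lets us subtract from \(u_i\) a combination of \(u_1,\ldots,u_{i-1}\) so that the result \(v_i\) is orthogonal to \(\eta_1,\ldots,\eta_{i-1}\). Then \((v_i)\) is a basis, and \(v_i\in\langle u_1,\ldots,u_i\rangle\cap\langle\eta_i,\ldots,\eta_d\rangle\). It is thus adapted to \((B_1',B_2)\), where \(B_1':=\sum_i\la_i(B_1)\hat u_i\hat u_i^*\) and \((\hat u_i)\) is the orthonormalization of \(u_1,\ldots,u_d\). As \(\eps\to0\), we have \(\hat u_i\to\xi_i\) and so \(B_1'\to B_1\).
\end{proof}

\subsection{Writing the sum as a difference}

\begin{proof}[Proof of Thm.~\ref{thm: main}]
Define vectors \(a\) and \(b\), indexed by \([d_B]\times[d_C]\), by
\begin{align}
a_{ij}:=\la_i(B_1)\la_j(C_1),\qquad b_{ij}:=\la_i(B_2)\la_j(C_2).
\end{align}
The eigenvalues are non-negative, so \(a_{ij}\) and \(b_{ij}\) are non-increasing in each index. The right hand side of Eq.~\ref{eq: main} has spectrum \(a+b\), which depends only on the spectra of the four factors. By Lem.~\ref{lem: adapted} and the closedness in Fact~\ref{fact: convex}, we may therefore assume that \((B_1,B_2)\) has an adapted basis \((v_i)\) and \((C_1,C_2)\) has an adapted basis \((w_j)\). Let \((\xi_i),(\eta_i),(\xi'_j),(\eta'_j)\) be the accompanying ordered eigenbases of \(B_1,B_2,C_1,C_2\). Let \(G\) be the map of Sec.~\ref{sec: schema} for the basis \((v_i\otimes w_j)\).

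By Eq.~\ref{eq: adapted}, \(v_i\otimes w_j\) is a combination of the vectors \(\xi_p\otimes\xi'_q\) with \(p\leq i\) and \(q\leq j\). These are eigenvectors of \(B_1\otimes C_1\) with eigenvalues \(a_{pq}\geq a_{ij}\). Hence, for every \(t\in\bR\),
\begin{align}
\langle v_i\otimes w_j\mid a_{ij}\geq t\rangle\subseteq V_{\geq t}(B_1\otimes C_1).
\end{align}
Both spaces have dimension \(|\{(i,j)\mid a_{ij}\geq t\}|\), so they are equal. By Lem.~\ref{lem: level sets}, \(B_1\otimes C_1=G(a)\).

The vector \(v_i\otimes w_j\) is also a combination of the vectors \(\eta_p\otimes\eta'_q\) with \(p\geq i\) and \(q\geq j\). These are eigenvectors of \(-B_2\otimes C_2\) with eigenvalues \(-b_{pq}\geq-b_{ij}\). The same dimension count gives \(-B_2\otimes C_2=G(-b)\). By Prop.~\ref{prop: average},
\[
B_1\otimes C_1+B_2\otimes C_2=G(a)-G(-b)\preceq a+b.\qedhere
\]
\end{proof}

\subsection{Adding more factors}

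The number of factors played no role above, so we also recover the main theorem of Ref.~\cite{AKP}.

\begin{thm}[Alhejji and Kelson-Packer]
\label{thm: n factors}
For each \(\ell\in[n]\), let \(B_1^{(\ell)},B_2^{(\ell)}\) be positive semi-definite operators on \(\bC^{d_\ell}\). Then
\begin{align}
\bigotimes_{\ell=1}^nB_1^{(\ell)}+\bigotimes_{\ell=1}^nB_2^{(\ell)}\preceq\bigotimes_{\ell=1}^n\bigl(B_1^{(\ell)}\bigr)^\da+\bigotimes_{\ell=1}^n\bigl(B_2^{(\ell)}\bigr)^\da.
\end{align}
\end{thm}
\begin{proof}
Call the summands on the left \(A_1\) and \(A_2\). Let \(a\) and \(b\) be the diagonals of the summands on the right. They are indexed by \(x\in[d_1]\times\cdots\times[d_n]\) and are non-increasing in each \(x_\ell\). As before, we may assume that each pair \((B_1^{(\ell)},B_2^{(\ell)})\) has an adapted basis \((v^{(\ell)}_i)\). Define \(G\) using the basis \(v_x:=\bigotimes_\ell v^{(\ell)}_{x_\ell}\). By Eq.~\ref{eq: adapted}, \(v_x\) lies in both \(V_{\geq a_x}(A_1)\) and \(V_{\geq-b_x}(-A_2)\). The dimension count and Lem.~\ref{lem: level sets} give \(A_1=G(a)\) and \(-A_2=G(-b)\), and Prop.~\ref{prop: average} gives \(A_1+A_2\preceq a+b\).
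\end{proof}

\section{Concluding remarks}
\label{sec: conclusion}

Positive semi-definiteness is used only to make \(a\) and \(b\) monotone in each index. An example in Sec.~4 of Ref.~\cite{Alhejji} shows that Eq.~\ref{eq: main} can fail without it.

The restriction to two summands enters through the segment in Prop.~\ref{prop: average}, which has one endpoint for each summand. Any argument that works for all numbers of factors must have such a restriction, because the relation is false for three summands with three factors each (Example~4.1 in Ref.~\cite{AKP}; see also Ref.~\cite{SongChen}). In particular, our argument does not address the case of two factors and three or more summands.

\begin{thebibliography}{99}

\bibitem{AbramenkoBrown}
P.~Abramenko and K.~S. Brown.
\newblock \emph{Buildings: Theory and Applications}.
\newblock Springer, 2008.

\bibitem{Ahmed}
R.~G. Ahmed, G.~Smith, and P.~Wu.
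\newblock Single-letter one-way distillable entanglement for non-degradable states, 2026.
\newblock arXiv:2603.23417.

\bibitem{Alhejji}
M.~A. Alhejji.
\newblock Refining Ky Fan's majorization relation with linear programming.
\newblock \emph{Annales Henri Poincar\'e}, 2025.
\newblock doi:10.1007/s00023-025-01592-w, arXiv:2410.18254.

\bibitem{AKP}
M.~A. Alhejji and C.~Kelson-Packer.
\newblock A majorization relation for a sum of two tensor products of positive semidefinite operators, 2026.
\newblock arXiv:2607.07913.

\bibitem{AlhejjiKnill}
M.~A. Alhejji and E.~Knill.
\newblock Towards a resolution of the spin alignment problem.
\newblock \emph{Communications in Mathematical Physics}, 405:119, 2024.

\bibitem{Cornut}
C.~Cornut.
\newblock Filtrations and buildings, 2014.
\newblock arXiv:1411.5567.

\bibitem{Fan}
K.~Fan.
\newblock On a theorem of Weyl concerning eigenvalues of linear transformations I.
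\newblock \emph{Proceedings of the National Academy of Sciences}, 35:652--655, 1949.

\bibitem{Kato}
T.~Kato.
\newblock \emph{Perturbation Theory for Linear Operators}.
\newblock Springer, 1966.

\bibitem{Leditzky}
F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith, and J.~A. Smolin.
\newblock The platypus of the quantum channel zoo.
\newblock \emph{IEEE Transactions on Information Theory}, 69:3825--3849, 2023.

\bibitem{Lovasz}
L.~Lov\'asz.
\newblock Submodular functions and convexity.
\newblock In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{SongChen}
Z.~Song and L.~Chen.
\newblock A counterexample to the strong spin alignment conjecture, 2026.
\newblock arXiv:2603.25410.

\bibitem{WolfZhou}
M.~M. Wolf and Y.~Zhou.
\newblock Ky Fan majorization for binary tensor products.
\newblock Preprint, 2026. Cited from memory; details not verified.

\end{thebibliography}
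\end{document}
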